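# THE NUMBER OF LINKS IN A LINK-WISE LYAPUNOV FUNCTION FOR CONSENSUS

Claude

*Autonomous unpublished manuscript*

Distributed algorithms built on a directed spanning tree (DST) measure disagreement on $N-1$ communication links. This paper asks how many links are needed for a sum of link disagreements to be nonincreasing along the linear consensus flow. Continuous nondecreasing link potentials are shown to be no more powerful than weighted squares. On connected undirected graphs the worst-case number is $\Theta(N^{3/2})$. The upper bound holds for all positive weights, and the lower bound holds already for unweighted graphs. On strongly connected weight-balanced digraphs such a function may not exist, because the flow can lengthen all links simultaneously. Among the weighted digraphs of this class that admit one, the worst-case number is $\Theta(N^2)$.

*Keywords:* consensus, Lyapunov functions, directed spanning trees, weight-balanced digraphs, expansive motions

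*Classification:* 05C20, 05C50, 93D30

## 1. INTRODUCTION

Spanning trees provide convenient coordinates for multi-agent systems. They are used in edge agreement [16], in adaptive distributed optimization [15], and in the nabla fractional algorithms of Peng, Wei, Zhou and Yue [11]. If $\Xi$ is the incidence matrix of a DST and $\mathcal L$ is the Laplacian, then $\Xi\mathcal L=Q\Xi$ for a matrix $Q$ whose eigenvalues have positive real parts. The proofs of [11, Theorems 3.2 and 3.4] use the stronger property $Q+Q^\top\succ0$. It says that the tree disagreement $\|\Xi x\|^2$ is a strict Lyapunov function of $\dot x=-\mathcal Lx$.

This property fails on a directed ring of seven agents (Section 4). One could try to restore it by choosing another tree, weighting its links, replacing the squares by other potentials, or adding links. How many links does this take?

Two Lyapunov functions for consensus are classical [7, 8, 9]. The variance works on balanced digraphs and involves all pairs of agents. The Laplacian potential works on undirected graphs and involves all links. The closest negative result, by Olshevsky and Tsitsiklis [10], excludes a common quadratic Lyapunov function for a family of averaging matrices. Here the network is fixed, and the function may be tailored to it.

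Spectral sparsification suggests that $O(N)$ links should suffice. That many approximate the Laplacian potential [2], and the directed approximation of [3] is now also achievable with linear size [12]. However, approximating a function does not control the sign of its derivative, and the answer turns out to be larger. The contributions are as follows.

i) A set of links supports a nonconstant nonincreasing sum of continuous nondecreasing potentials if and only if it supports a quadratic one. The only obstruction is a configuration in which all its links lengthen at once.

ii) Every connected weighted undirected graph has a strict Lyapunov function on $O(N^{3/2})$ links. Some unweighted graphs need $\Omega(N^{3/2})$ links, even if strictness and definiteness are dropped.

iii) Some unweighted strongly connected balanced digraphs have no such function. Some weighted ones have one, but need at least $N^2/4-9$ links.

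Section 2 gives the technical lemmas and states the problem. Section 3 proves the main results. Section 4 contains exact examples, and Section 5 concludes.

## 2. PRELIMINARIES

### 2.1. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The all-ones vector is $\mathbf 1$, the $i$th coordinate vector is $\mathbf e_i$, and $A^+$ is the pseudoinverse of $A$. The semidefinite order is $\preceq$. Implied constants are absolute.

### 2.2. Graph theory

A digraph $\mathcal G$ on $N\ge2$ nodes has weights $w_{ij}\ge0$, with $w_{ii}=0$, and arc set $\mathcal E=\{(i,j):w_{ij}>0\}$. The arc $(i,j)$ carries information from $j$ to $i$, and $(\mathcal Lx)_i=\sum_jw_{ij}(x_i-x_j)$. A *link* is an unordered pair joined by at least one arc. The graph is undirected if $w_{ij}=w_{ji}$ for all $i,j$.

**Assumption 1.** $\mathcal G$ is strongly connected and weight-balanced, that is, $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$.

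This assumption is in force throughout. It implies $x^\top\mathcal Lx\ge0$ and $\ker\mathcal L=\ker\mathcal L^\top=\operatorname{span}\mathbf 1$.

### 2.3. Nabla fractional calculus

For $\alpha\in(0,1)$, the Caputo nabla difference is
$$ {}^{\rm C}_a\nabla_k^\alpha v(k)=\sum_{j=a+1}^k(-1)^{k-j}\binom{\alpha-1}{k-j}\,[v(j)-v(j-1)].$$
Its kernel is positive and decreases from the value one. Summation by parts therefore gives
$$ {}^{\rm C}_a\nabla_k^\alpha v(k)=v(k)-\sum_{j=a}^{k-1}\pi_{kj}v(j),\qquad \pi_{kj}\ge0,\quad\sum_j\pi_{kj}=1.\tag{1}$$

### 2.4. Technical lemmas

The first three lemmas serve the upper bound. The proof of the first uses a one-sided variant of the radial isotropic position of Barthe [1] and Forster [5].

**Lemma 2.1.** Let $x_1,\dots,x_N\in\mathbb R^r$, $f_i=\sum_jw_{ij}(x_i-x_j)$ and $\nu>0$. There are an orthogonal projection $\Pi$ with $\operatorname{rank}(I-\Pi)\le\nu$ and a set $\mathcal E_0$ of at most $4N^2/\nu$ arcs such that
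$$\sum_{(i,j)\in\mathcal E\setminus\mathcal E_0}w_{ij}\|\Pi x_j\|\le2\sum_i\|f_i\|.$$

*Proof.* Fix $\delta>0$ and minimize
$$\frac\nu N\sum_i\log(\delta^2+x_i^\top Ax_i)-\log\det A$$
over $0\prec A\preceq I$. A minimizer exists, since the objective diverges as $A$ becomes singular. At a minimizer, put
$$\rho_i=(\delta^2+x_i^\top Ax_i)^{1/2},\qquad\psi_i=A^{1/2}x_i/\rho_i,\qquad S=\frac\nu N\sum_i\psi_i\psi_i^\top .$$
Then $\|\psi_i\|\le1$ and $\operatorname{tr}S\le\nu$. Let $\Pi$ project onto $\ker(I-A)$, so that $\|\Pi x_j\|\le\rho_j$.

The derivative in a feasible direction $A^{1/2}ZA^{1/2}$ is $\operatorname{tr}(SZ)-\operatorname{tr}Z\ge0$. The choices $Z=-vv^\top$ give $S\preceq I$. The choice $Z=I-\Pi$ gives $\operatorname{rank}(I-\Pi)\le\nu$. Moreover,
$$\sum_{i,j}\langle\psi_i,\psi_j\rangle^2=(N/\nu)^2\operatorname{tr}S^2\le N^2/\nu .$$
Thus the set $\mathcal E_0$ of arcs with $\langle\psi_i,\psi_j\rangle>1/2$ has at most $4N^2/\nu$ elements. Using $\rho_i\|\psi_i\|^2\ge\rho_i-\delta$ and then weight balance, one obtains
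$$\begin{aligned}\sum_i\|f_i\|\ge\sum_i\langle\psi_i,A^{1/2}f_i\rangle&\ge\sum_{i,j}w_{ij}\big(\rho_i-\delta-\rho_j\langle\psi_i,\psi_j\rangle\big)\\&=\sum_{i,j}w_{ij}\rho_j\big(1-\langle\psi_i,\psi_j\rangle\big)-\delta\sum_{i,j}w_{ij}\\&\ge\frac12\sum_{\mathcal E\setminus\mathcal E_0}w_{ij}\|\Pi x_j\|-\delta\sum_{i,j}w_{ij}.\end{aligned}$$
Let $\delta\to0$ along a sequence on which $\mathcal E_0$ is fixed and $\Pi$ converges. □

For $s\in\mathbb R^{\mathcal E}$, define the $N\times N$ matrices $W(s)=(s_{ij}w_{ij})$ and $E(s)=W(s)\mathcal L^+$.

**Lemma 2.2.** For $X,Y\succeq0$ and $\ell>0$, there is a subspace of $\mathbb R^{\mathcal E}$ of codimension at most $4N^{3/2}+2\ell$ on which
$$\operatorname{tr}\big(XE(s)YE(s)^\top\big)\le\frac{4N^2}{\ell^3}\operatorname{tr}X\operatorname{tr}Y\,\|s\|^2 .$$

*Proof.* Apply Lemma 2.1 with $\nu=2\sqrt N$ to the rows $x_j^\top$ of $\mathcal L^+Y^{1/2}$. The $f_i^\top$ are the rows of $\mathcal L\mathcal L^+Y^{1/2}$, so $\sum_i\|f_i\|\le\sqrt{N\operatorname{tr}Y}$. Hence at most $\ell$ arcs outside $\mathcal E_0$ satisfy
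$$w_{ij}\|\Pi x_j\|>\tau:=2\sqrt{N\operatorname{tr}Y}/\ell .$$
Require $s$ to vanish on these arcs and on $\mathcal E_0$, and require $E(s)Y^{1/2}(I-\Pi)=0$. These are at most $4N^{3/2}+\ell$ linear conditions. Under them, the trace to be estimated equals
$$\Big\|\sum s_{ij}w_{ij}X^{1/2}\mathbf e_i(\Pi x_j)^\top\Big\|_F^2,$$
where the sum runs over the remaining arcs. As a quadratic form on $\mathbb R^{\mathcal E}$, this expression has trace at most $N\tau^2\operatorname{tr}X$. At most $\ell$ of its eigenvalues exceed $N\tau^2\operatorname{tr}X/\ell$. Requiring orthogonality to their eigenvectors finishes the proof. □

The next proof follows the partial-coloring approach to sparsification of Reis and Rothvoss [14]. It uses the barrier of [2] and the second-order argument of [6, 13], with Lemma 2.2 as the variance estimate.

**Lemma 2.3.** For $\varepsilon\in(0,1)$, there are balanced nonnegative weights $\hat w$, supported on at most $30000N^{3/2}/\varepsilon$ arcs of $\mathcal G$, whose Laplacian satisfies
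$$\|(\hat{\mathcal L}-\mathcal L)x\|\le\varepsilon\|\mathcal Lx\|\quad\text{for all }x\in\mathbb R^N.\tag{2}$$
If $\mathcal G$ is undirected, $\hat w$ can be taken symmetric.

*Proof.* Suppose that $m=|\mathcal E|>30000N^{3/2}/\varepsilon$. The first step is to remove one eighth of the arcs.

Let $\mathcal S$ be the space of those $s$ for which $W(s)$ has zero row and column sums and, in the undirected case, is symmetric. Then $\dim\mathcal S\ge m/2-2N$. Put
$$\sigma=\frac{600N^{3/2}}m,\qquad\eta=\frac{\sigma^2}{2N},\qquad\mathcal A(s)=\begin{pmatrix}0&E(s)\\E(s)^\top&0\end{pmatrix}.$$
Minimize
$$\Phi(s,u)=u+\eta\operatorname{tr}(uI-\mathcal A(s))^{-1}-\frac\sigma m\|s\|^2$$
over $s\in\mathcal S\cap[-1,1]^{\mathcal E}$ and $u>\|E(s)\|$. The minimum is attained, because $\Phi$ diverges at both ends of the range of $u$. Since $\Phi(0,\sigma)=2\sigma$, a minimizer satisfies $\|E(s)\|<u\le3\sigma$.

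At the minimizer, write $R=(uI-\mathcal A(s))^{-1}$. Stationarity in $u$ gives $\eta\operatorname{tr}R^2=1$, so $\operatorname{tr}R\le2N/\sigma$ by Cauchy–Schwarz. Half the second derivative of $\Phi$ in a direction $h\in\mathcal S$ is
$$\eta\|R\mathcal A(h)R^{1/2}\|_F^2-\frac\sigma m\|h\|^2.\tag{3}$$
With subscripts denoting diagonal blocks,
$$\|R\mathcal A(h)R^{1/2}\|_F^2\le2\operatorname{tr}\big((R^2)_{11}E(h)R_{22}E(h)^\top\big)+2\operatorname{tr}\big(R_{11}E(h)(R^2)_{22}E(h)^\top\big).$$
Apply Lemma 2.2 to both terms with $\ell=m/25$. This gives a subspace of $\mathcal S$ of dimension at least $m/2-2N-8N^{3/2}-4m/25\ge m/4$. For nonzero $h$ in it, the first term of (3) is at most
$$\frac{8N^2}{\ell^3}\,\eta\operatorname{tr}R^2\operatorname{tr}R\,\|h\|^2\le\frac{250000N^3}{m^3\sigma}\|h\|^2<\frac\sigma m\|h\|^2 .$$
If fewer than $m/4$ coordinates of $s$ were $\pm1$, some such $h$ would vanish on all of them, contradicting minimality. After replacing $s$ by $-s$ if necessary, at least $m/8$ coordinates therefore equal $-1$.

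The weights $(1+s_{ij})w_{ij}$ are balanced and use at most $7m/8$ arcs. Their Laplacian is $\mathcal L-W(s)=(I-E(s))\mathcal L$, since $W(s)\mathbf 1=0$. As $\|E(s)\|<1$, its kernel is unchanged, so Assumption 1 is preserved.

The second step is to repeat this until at most $30000N^{3/2}/\varepsilon$ arcs remain. If the successive arc counts are $m_t$, the errors $1800N^{3/2}/m_t$ sum to at most $8\cdot0.06\varepsilon<\varepsilon/2$. The accumulated relative error is at most $e^{\varepsilon/2}-1\le\varepsilon$. □

The last lemma serves the undirected lower bound. It will show that a long path forces the coefficients at its two ends to be comparable. Fix $p=55$. Call $J=(J_0,\dots,J_{p+1})$ *admissible* if $J_1+\dots+J_p=0$. Set $J_{-1}=J_0$, $J_{p+2}=J_{p+1}$ and
$$G_\gamma(J)=\sum_{k=0}^{p+1}\gamma_kJ_k(2J_k-J_{k-1}-J_{k+1}).$$

**Lemma 2.4.** There is an absolute constant $\kappa\in(0,1)$ with the following property. If $\gamma\ge0$ and $G_\gamma(J)\ge-\kappa\|\gamma\|_\infty$ for all admissible $J$ with $\|J\|_\infty\le1$, then $\min(\gamma_0,\gamma_{p+1})\ge\kappa\|\gamma\|_\infty$.

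*Proof.* Otherwise, compactness gives a nonzero $\gamma\ge0$ with $G_\gamma\ge0$ on admissible vectors and with $\gamma_0=0$ or $\gamma_{p+1}=0$. By symmetry, assume $\gamma_{p+1}=0$. Then $G_\gamma$ is affine in the free variable $J_{p+1}$, with slope $-\gamma_pJ_p$. Hence $\gamma_p=0$.

In the following tests, $J_p$ is determined by admissibility and other unspecified entries vanish.

- The choice $J_0=\dots=J_{p-2}=1$, $J_{p-1}=-1$ gives $2\gamma_{p-2}\ge(p-6)\gamma_{p-1}=49\gamma_{p-1}$.
- The choice $J_{p-2}=1$, $J_{p-1}=4$ gives $48\gamma_{p-1}\ge2\gamma_{p-2}$.

Thus $\gamma_{p-1}=\gamma_{p-2}=0$. Let $k\le p-3$ be the largest index with $\gamma_k>0$. The choice $J_k=1$, $J_{k+1}=3$ gives $G_\gamma(J)<0$, a contradiction. □

### 2.5. Problem setup

Agents with states $x_i\in\mathbb R^n$ follow
$$\dot x_i=-f_i,\qquad f_i=\sum_jw_{ij}(x_i-x_j).\tag{4}$$
A *link-wise function* on a set $\mathcal H$ of links is
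$$V(x)=\sum_{e=\{i,j\}\in\mathcal H}\varphi_e(\|x_i-x_j\|),$$
where the $\varphi_e:[0,\infty)\to\mathbb R$ are continuous, nondecreasing and not all constant. It is *monotone* if it is nonincreasing along every solution of (4). Let $\omega(\mathcal G)$ be the least size of a set $\mathcal H$ carrying a monotone link-wise function, with $\omega(\mathcal G)=\infty$ if there is none. The problem is to determine how large $\omega(\mathcal G)$ can be.

For $e=\{i,j\}$, put
$$D_e(x)=\langle x_i-x_j,f_i-f_j\rangle=-\frac12\frac{\rm d}{{\rm d}t}\|x_i-x_j\|^2,\qquad F_c(x)=\sum_ec_eD_e(x).$$
A configuration $x$ *stretches* $e$ if $D_e(x)<0$. A *certificate* is a nonzero vector $c\ge0$, indexed by links, such that $F_c(x)\ge0$ for all scalar configurations $x\in\mathbb R^N$. For the indicator vector $c$ of a DST, one has $F_c(x)=(\Xi x)^\top Q\,\Xi x$.

## 3. MAIN RESULTS

### 3.1. Reduction to quadratic functions

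**Theorem 3.1.** Under Assumption 1, for any $n\ge1$ and any nonempty set $\mathcal H$ of links, the following are equivalent.

1. $\mathcal H$ carries a monotone link-wise function for states in $\mathbb R^n$.
2. Some certificate is supported in $\mathcal H$.
3. No configuration, in any dimension, stretches all links of $\mathcal H$.

*Proof.* Statement 2 implies statement 1 by taking $\varphi_e(u)=c_eu^2$ and summing over coordinates.

Assume statement 3. The vectors $(D_e(x))_{e\in\mathcal H}$, over all dimensions, form a convex cone, because concatenating coordinates adds them. This cone misses the open negative orthant. A separating hyperplane has a nonzero normal $c\ge0$ with $F_c\ge0$, which is statement 2.

Finally, assume statement 1, and suppose that a solution $y(t)$ with states in $\mathbb R^r$ stretches all of $\mathcal H$ at time zero. Put $\sigma_e(t)=\|y_i(t)-y_j(t)\|$, and fix $t>0$ with $\sigma_e(t)>\sigma_e(0)>0$ for all $e\in\mathcal H$.

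Let $g$ be uniform in a ball of $\mathbb R^r$ centered at the origin, and let $v\in\mathbb R^n$ be a unit vector. Then $x_i=\langle g,y_i\rangle v$ solves (4). By rotation invariance,
$$0\ge\mathbb E\big[V(x(t))-V(x(0))\big]=\sum_e\mathbb E\big[\varphi_e(\sigma_e(t)|g_1|)-\varphi_e(\sigma_e(0)|g_1|)\big].$$
Each integrand on the right is continuous and nonnegative, and the radius of the ball is arbitrary. Hence $\varphi_e(u)=\varphi_e(u\,\sigma_e(0)/\sigma_e(t))$ for all $u\ge0$. Iterating gives $\varphi_e(u)=\varphi_e(0)$ for every $e$, a contradiction. Thus statement 3 holds. □

In particular, $\omega(\mathcal G)$ is the smallest support size of a certificate and does not depend on $n$. The equivalence of statements 2 and 3 is analogous to the duality between stresses and expansive motions of frameworks [4].

### 3.2. Undirected graphs

**Theorem 3.2.** Let $\mathcal G$ be a connected weighted undirected graph with smallest positive Laplacian eigenvalue $\lambda_2$, and let $\varepsilon\in(0,1)$. There is a function $V=\sum_ec_e\|x_i-x_j\|^2$, with $c\ge0$ supported on at most $15000N^{3/2}/\varepsilon$ links, which vanishes only at consensus and satisfies
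$$\dot V\le-\lambda V,\qquad\lambda=2\lambda_2\frac{1-\varepsilon}{1+\varepsilon},$$
along (4).

*Proof.* It suffices to treat $n=1$. Take $V=x^\top\hat{\mathcal L}x$, with $\hat{\mathcal L}$ from Lemma 2.3. By (2), its kernel is $\operatorname{span}\mathbf 1$, and
$$\dot V=-2\langle\hat{\mathcal L}x,\mathcal Lx\rangle\le-2(1-\varepsilon)\|\mathcal Lx\|^2 .$$
One may assume $x\perp\mathbf 1$. Then $V\le\|x\|\,\|\hat{\mathcal L}x\|\le(1+\varepsilon)\|\mathcal Lx\|^2/\lambda_2$, and the claim follows. □

**Corollary 3.3.** In the setting of Theorem 3.2, let $\alpha\in(0,1)$ and ${}^{\rm C}_a\nabla_k^\alpha x_i(k)=-f_i(k)$. Then $V(x(k))\le V(x(a))u(k)$, where $u$ is the discrete Mittag–Leffler function defined by ${}^{\rm C}_a\nabla_k^\alpha u=-\lambda u$ and $u(a)=1$.

*Proof.* By (1) and convexity,
$$V(x(k))-\sum_j\pi_{kj}V(x(j))\le\big\langle\nabla V(x(k)),{}^{\rm C}_a\nabla_k^\alpha x(k)\big\rangle\le-\lambda V(x(k)).$$
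The sequence $u$ satisfies the corresponding equality, so induction on $k$ applies. □

The next theorem shows that the exponent $3/2$ cannot be lowered, even by functions that bear no resemblance to the Laplacian potential.

**Theorem 3.4.** There is an absolute constant $c_*>0$ such that, for every sufficiently large $N$, some connected unweighted undirected graph on $N$ nodes has $\omega(\mathcal G)\ge c_*N^{3/2}$.

*Proof.* Put $d=\lfloor\sqrt{N/2}\rfloor$ and $q=N-d-54(d-1)$, so that $q\ge N/2\ge d^2$ for large $N$. Take a complete bipartite graph with $d$ *hubs* and $q$ *clients*. Join hub $1$ to each other hub by a separate path with $p=55$ links. The resulting graph has $N$ nodes.

Let $c$ be a certificate with $m$ nonzero entries. Write $C=(c_{ij})$ for its hub–client block, and put
$$\theta_i=\frac1q\sum_jc_{ij},\qquad\mu_j=\sum_ic_{ij},\qquad S=\sum_j\mu_j .$$
Scale $c$ so that the largest of the $\theta_i$ and the path coefficients is one.

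*Step 1: all hubs carry comparable weight.* Fix a hub $i\ne1$ and an admissible $J$ with $\|J\|_\infty\le1$. Assign $J_1+\dots+J_k$ to the $k$th interior node of the path from hub $1$ to hub $i$. Assign $J_0/q$ to hub $1$, $-J_{p+1}/q$ to hub $i$, and zero to all other nodes.

Number the nodes of this path $0,\dots,p$, including the two hubs. At node $k$, the value of $f=\mathcal Lx$ is $J_k-J_{k+1}+O(d/q)$. Off the path it is $O(1/q)$. The first link of each other path contributes $O(1/q)$ to $F_c$. Consequently,
$$0\le F_c(x)=G_\gamma(J)+O(d/q),$$
where $\gamma_0=\theta_1$, $\gamma_{p+1}=\theta_i$, and $\gamma_1,\dots,\gamma_p$ are the coefficients along the path.

For large $N$ the error is at most $\kappa^2$. Some path has $\|\gamma\|_\infty=1$, so Lemma 2.4 gives $\theta_1\ge\kappa$. Every path then has $\|\gamma\|_\infty\ge\kappa$, and the lemma gives $\theta_i\ge\kappa^2$ for all $i$. Thus
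$$S\ge\kappa^2dq.\tag{5}$$

*Step 2: every half of the clients carries a fixed share.* Let $B$ be a set of at least $q/2$ clients, and let $S_B=\sum_{j\in B}\mu_j$. Assign $4$ to $B$, zero to the other clients, and $1$ to all hubs and path nodes.

At each hub, $f=q-4|B|\in[-3q,-q]$. At a client, $f=3d$ in $B$ and $f=-d$ outside $B$. Hence $D_e\le9(q+d)\le12q$ on links to $B$, and $D_e\le d-q\le-q/2$ on links to the other clients. Path links contribute nothing. The inequality $F_c\ge0$ now gives
$$S_B\ge S/25.\tag{6}$$

*Step 3: the weight of a typical client is spread over many hubs.* Let $a\in\mathbb R^d$ and $b\in\mathbb R^q$ satisfy $a_1=0$ and $\sum_ia_i=\sum_jb_j=0$. Assign $a_i/q$ to hub $i$, $b_j$ to client $j$, and zero to the interior path nodes. Then $f_i=(q+1)a_i/q$ at hubs and $f_j=db_j$ at clients. Including the last link of each path, one obtains
$$0\le F_c(x)\le\Big(\frac{q+1}q+\frac{q+2}{q^2}\Big)\|a\|^2-\frac{q+d+1}q\,a^\top Cb+d\sum_j\mu_jb_j^2 .$$
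The first coefficient is at most two. Optimizing over real multiples of $a$ yields
$$(a^\top Cb)^2\le8d\,\|a\|^2\sum_j\mu_jb_j^2.\tag{7}$$

Let $\tilde C=(c_{ij}/\sqrt{\mu_j})$, omitting columns with $\mu_j=0$. By (7), a compression of $\tilde C$ that differs from it by rank at most three has squared norm at most $8d$. Thus all but three squared singular values of $\tilde C$ are at most $8d$. Each of them is at most $q$, since for every $v\in\mathbb R^d$ Cauchy–Schwarz gives
$$\|\tilde C^\top v\|^2\le\sum_{i,j}c_{ij}v_i^2\le q\|v\|^2 .$$
Therefore $\|\tilde C\|_F^2\le3q+8d^2\le11q$.

Now take $B$ to be the set of clients with at most $2m/q$ nonzero coefficients. It has at least $q/2$ elements. Cauchy–Schwarz in each column, together with (5) and (6), gives
$$11q\ge\|\tilde C\|_F^2\ge\frac q{2m}S_B\ge\frac{\kappa^2dq^2}{50m}.$$
Hence $m\ge\kappa^2dq/550$. Theorem 3.1 completes the proof. □

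### 3.3. Weight-balanced digraphs

The *flower* $\mathcal P_q$ consists of $q$ directed cycles $o\to u_l\to v_l\to z_l\to o$, with unit weights, that share only the node $o$. It has $3q+1$ nodes and satisfies Assumption 1.

**Theorem 3.5.** For every even $q\ge1000$, a configuration in $\mathbb R^2$ stretches all links of $\mathcal P_q$. Consequently, $\omega(\mathcal P_q)=\infty$.

*Proof.* Put $\delta=137/q\le0.137$ and
$$x_o=(0,0),\qquad x_{u_l}=(-4,\pm23),\qquad x_{v_l}=(-1,\pm24),\qquad x_{z_l}=(\delta,\pm23),$$
using each sign on half of the cycles. Then
$$f_o=(-137,0),\qquad f_{u_l}=(-4,\pm23),\qquad f_{v_l}=(3,\pm1),\qquad f_{z_l}=(1+\delta,\mp1).$$
On the links $ou_l$, $u_lv_l$, $v_lz_l$ and $z_lo$, the values of $D_e$ are respectively
$$-3,\qquad-1,\qquad\delta^2-\delta,\qquad\delta(138+\delta)-23 .$$
All four are negative, and Theorem 3.1 applies. □

**Theorem 3.6.** For every $N\ge6002$, some weighted digraph on $N$ nodes satisfying Assumption 1 has
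$$N^2/4-9\le\omega(\mathcal G)\le N^2/4 .$$

*Proof.* Choose an even $q\ge1000$ such that $T=3q+1$ is within $3$ of $N/2$, and put $M=N-T$. Give the arcs of $\mathcal P_q$ weight $K$. Add $M$ new nodes, each joined to every flower node by an undirected link of weight one. Call these $TM$ links *cross links*. Then $\mathcal L=K\mathcal L_0+\mathcal L_1$, where $\mathcal L_0$ belongs to the unit flower and $\mathcal L_1$ to the cross links. It suffices to show that $\omega(\mathcal G)=TM$ for large $K$.

On the flower, $\mathcal L_1x$ differs from $Mx$ by a constant, while $\mathcal L_0x$ has sum zero. For the indicator vector $c$ of the cross links, it follows that
$$F_c(x)=\langle\mathcal L_1x,\mathcal Lx\rangle=KM\,x^\top\mathcal L_0x+\|\mathcal L_1x\|^2\ge0 .$$
Thus $\omega(\mathcal G)\le TM$.

Conversely, suppose that along a sequence $K\to\infty$ there are certificates omitting a cross link. Write their coefficients as $K\gamma_e$ on the flower and $c_{ij}$ between flower node $i$ and new node $j$. Normalize $\sum\gamma_e+\sum c_{ij}=1$. Along a subsequence, the omitted link is fixed and the coefficients converge. Keep the same notation for their limits.

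Evaluate each certificate at the configuration equal to $y/K$ on the flower and to $b$ on the new nodes. With $\beta=\sum_jb_j$, the limiting inequality is
$$\sum_e\gamma_eD_e^0(y)+\sum_{i,j}c_{ij}b_j\big(Tb_j+\beta-(\mathcal L_0y)_i\big)\ge0\tag{8}$$
for all $y$ and $b$, where $D_e^0$ refers to $\mathcal P_q$.

Taking $b=0$ and using Theorem 3.5 gives $\gamma=0$. The left side of (8) is then affine in $y$, so its linear part vanishes. Hence each column of $(c_{ij})$ lies in $\ker\mathcal L_0^\top$, that is, $c_{ij}=\mu_j$. Inequality (8) reduces to
$$\sum_j\mu_jb_j(Tb_j+\beta)\ge0 .$$
The omitted link gives an index $j$ with $\mu_j=0$, and the normalization gives an index $j'$ with $\mu_{j'}>0$. For $b=\mathbf e_{j'}-(T+2)\mathbf e_j$, the last sum equals $-\mu_{j'}<0$. This contradiction shows that, for large $K$, every certificate uses every cross link. □

Since a finite $\omega(\mathcal G)$ is at most $\binom N2$, its worst-case order under Assumption 1 is $N^2$.

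**Remark 1.** Dimension two in Theorem 3.5 is minimal. Suppose that a scalar configuration stretches every link. Start at a minimum of $x$, where $f\le0$, and follow links to larger values of $x$ as long as possible. At least one step is taken, and $f$ strictly decreases at each step. The walk ends at a local maximum, where $f\ge0$, a contradiction.

**Remark 2.** Lemma 2.3 applies to the digraphs of Theorem 3.6. Their vector fields can therefore be approximated to any fixed relative accuracy with $O(N^{3/2})$ arcs, although their monotone link-wise functions need $\Omega(N^2)$ links.

## 4. NUMERICAL EXAMPLES

The following values are exact. On a ring, every spanning tree is a path, which may be labelled $1,\dots,N$. Let $c$ be its indicator vector. Put $J_k=x_{k+1}-x_k$ for $1\le k<N$, and $J_0=J_N=x_1-x_N$.

### 4.1. The directed ring

With unit weights, $f_i=J_{i-1}$ and
$$F_c(x)=\sum_{k=1}^{N-1}J_k(J_k-J_{k-1}).$$
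Taking $J_1=-1$ and $J_2=\dots=J_{N-1}=1$ gives $F_c=6-N$. Thus, for $N\ge7$, the matrix $Q+Q^\top$ has a negative eigenvalue for every DST. For instance, at $x=(1,0,1,2,3,4,5)^\top$, the tree disagreement equals $6$ and has derivative $+2$.

### 4.2. The undirected ring

With unit weights,
$$F_c(x)=\sum_{k=1}^{N-1}J_k(2J_k-J_{k-1}-J_{k+1}).$$
Taking $J_1=J_{N-1}=-1$ and $J_2=\dots=J_{N-2}=1$ gives $F_c=20-2N$. The same conclusion therefore holds for $N\ge11$.

These examples invalidate the step $Q+Q^\top\succ0$ in [11]. They do not by themselves disprove convergence of the algorithms there. An analysis may instead use the generally dense solution $P$ of $PQ+Q^\top P=I$.

## 5. CONCLUSIONS

This paper has determined the worst-case order of the number of links in a link-wise Lyapunov function for consensus. It is $N^{3/2}$ for connected undirected graphs, weighted or unweighted. For strongly connected weight-balanced digraphs, such a function may fail to exist, and the order is $N^2$ among the weighted digraphs that have one. Nonlinear potentials do not change these numbers. The constants have not been optimized.

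Two questions remain open here: whether the quadratic bound holds for unweighted digraphs, and how many terms are needed when pairs of agents that do not communicate may also be used.
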